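# A Short Proof of the Error Expansions for Kernel Density Estimates from Incomplete Data, with a Corrected Variance

Claude

*Autonomous unpublished manuscript*

SUMMARY

Titterington and Mill (1983) stated the asymptotic bias, variance and mean integrated squared error of two kernel density estimates, in which missing components are averaged out or simulated. A short proof is given, in any dimension, for data missing completely at random with a positive probability of complete observation. The pointwise expansions assume two bounded continuous derivatives and hold where the relevant marginal densities are positive. The integrated expansion also assumes square-integrable second derivatives and uniformly square-integrable conditional densities. Consistency holds for every bounded density. The published bias and rates are confirmed, but the published variance constant is wrong for these estimates and is corrected.

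*Keywords*: DENSITY ESTIMATION; MISSING DATA; KERNEL; IMPUTATION; MEAN INTEGRATED SQUARED ERROR

## 1. INTRODUCTION

When some observations lack components, a kernel density estimate can still be formed by estimating, from the complete observations, the conditional density of what is missing. Titterington and Mill (1983) proposed either integrating the kernel against this estimate, their method (B), or drawing $r$ values from it, their method (ASr). Their main result gives the bias, variance and mean integrated squared error (MISE) of both methods; see their equations (11)–(13) and Section 5. They outline a derivation through an approximation to the conditional density estimate like that of Rosenblatt (1969), followed by Taylor expansions. The calculations are not printed, and for conditions the reader is referred to Epanechnikov (1969).

Kernel imputation was taken further by Titterington and Sedransk (1989), Cheng and Chu (1996), Aerts *et al.* (2002) and Chen and Sadinle (2019). Other density estimates for incomplete data are studied by Hall and Neumeyer (2006), Nielsen (2023) and Baraket *et al.* (2026). I know of no published proof of the 1983 formulae.

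The proof below starts from an exact identity. It shows that every pattern of missingness contributes, to first order, the same random term: an ordinary kernel estimate from the complete observations, with the kernel convolved with itself. No covariances between patterns have to be calculated, and the ratio defining the conditional density is never expanded. One lemma bounds the mean square of the remainder both at a point and after integration.

The result cannot be proved exactly as printed, because its variance constant is incorrect. It is proved here with the correct constant and with explicit conditions, for both methods, all dimensions and the whole original range of bandwidths. Section 5 identifies the estimate to which the printed constant belongs.

Several ingredients are old. Exact identities for ratios are standard in kernel regression; see Collomb (1977) and Doukhan and Lang (2009). Lemma 1 adapts the covering argument of Devroye and Wagner (1980) and Spiegelman and Sacks (1980). Convolved kernels also arise when a regression curve is smoothed after imputation (Chu and Cheng, 1995).

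## 2. THE ESTIMATES AND THEIR ERRORS

Take $n$ independent observations from a density $f$ on $\mathbb R^k$, $k\ge2$. Independently of the values and of one another, they are complete with probability $\theta_0>0$ and have incompleteness pattern $j$ with probability $\theta_j$, $j=1,\dots,J$. Let $\mathbf n=(n_0,\dots,n_J)$ be the counts.

For pattern $j$ write $x=(y,z)$, with $y$ observed and $z$ missing. Both parts are non-empty, and the splitting depends on $j$. Let $g_j(y)$ be the marginal density and $q_j(z\mid y)=f(y,z)/g_j(y)$ the conditional density, taken as zero where $g_j=0$.

Let $K_1$ be a bounded, symmetric, unimodal density with finite second moment. In any dimension $d$, write $K$ for the product kernel, $K_h(v)=h^{-d}K(v/h)$ and $L=K*K$. With $L_1=K_1*K_1$, put

$$I_1=\int u^2K_1(u)\,du,\qquad I_2=\int K_1^2,\qquad I_3=\int L_1^2,\qquad I_4=\int K_1L_1 .$$

Denote the complete observations by $X_i=(Y_i,Z_i)$ and those with pattern $j$ by $Y'_{jl}$. The estimated conditional density is $\sum_i w_i(y)K_h(z-Z_i)$, with weights $w_i(y)\propto K_h(y-Y_i)$ summing to one. If every $K_h(y-Y_i)$ vanishes, use equal weights. Integrating the kernel against this density gives

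$$\hat q_j(z\mid y)=\sum_{i=1}^{n_0}w_i(y)L_h(z-Z_i),\tag{1}$$

and method (B) is

$$\hat f(x)=\frac1n\Big\{\sum_{i=1}^{n_0}K_h(x-X_i)+\sum_{j=1}^J\sum_{l=1}^{n_j}K_h(y-Y'_{jl})\,\hat q_j(z\mid Y'_{jl})\Big\}.\tag{2}$$

Method (ASr) gives $\tilde f$, in which each $\hat q_j(z\mid Y'_{jl})$ is replaced by the average of $K_h(z-Z')$ over $r$ independent draws $Z'$ from the estimated conditional density at $Y'_{jl}$. If $n_0=0$, let both estimates equal $K_h$.

Two conditions will be used.

(S) The densities $f$ and $g_j$ are bounded, with bounded continuous derivatives of first and second order.

(I) Their second derivatives are square-integrable, and $\sup_y\int q_j(z\mid y)^2dz<\infty$ for each $j$.

Both hold for finite mixtures of non-singular Normal densities. With $\Delta$ the Laplacian and $\gamma_j(x)=\Delta g_j(y)\,q_j(z\mid y)$, define

$$H=I_1\Big\{(2-\theta_0)\Delta f-\sum_{j=1}^J\theta_j\gamma_j\Big\},$$

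$$G=\frac1{\theta_0}\int_{\mathbb R^k}\{\theta_0K+(1-\theta_0)L\}^2=\theta_0I_2^k+2(1-\theta_0)I_4^k+\frac{(1-\theta_0)^2}{\theta_0}I_3^k.\tag{3}$$

The $L^2$ norm is written $\|\cdot\|$.

**Theorem.** *Let $f$ be bounded, and let $h\to0$ and $nh^k\to\infty$.*

*(a) Under (S), at each $x$ where all the $g_j$ are positive,*

$$\mathbb E\hat f(x)=f(x)+\tfrac12h^2H(x)+o(h^2),\qquad \operatorname{var}\hat f(x)=\frac{Gf(x)+o(1)}{nh^k}.$$

*(b) With no further condition, $\int\operatorname{var}\hat f=\{G+o(1)\}/(nh^k)$ and $\mathbb E\|\hat f-f\|^2\to0$.*

*(c) Under (S) and (I),*

$$\mathbb E\|\hat f-f\|^2=\frac G{nh^k}+\tfrac14h^4\|H\|^2+o\Big(h^4+\frac1{nh^k}\Big).$$

*(d) Statements (a)–(c) hold for $\tilde f$, with $G$ replaced by $\tilde G=G+r^{-1}(1-\theta_0)I_2^k$.*

If $\|H\|>0$, the leading terms in (c) are minimized by $h^{k+4}=kG/(n\|H\|^2)$. The function $H$ and the increment $\tilde G-G$ agree with Titterington and Mill; only $G$ differs.

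The restriction on $q_j$ in (I) is not stated in their paper. It is used only to integrate the non-random bias expansion. An example in Section 5 shows that without it $\|H\|$ can be infinite.

## 3. CASE OF A SINGLE PATTERN

Fix a pattern and drop the suffix $j$, so that $y\in\mathbb R^d$ and $z\in\mathbb R^s$, where $s=k-d\ge1$. Fix also $N=n_0$, and suppose that $h\le1$ and $\lambda=Nh^k\ge1$. Constants $C$ do not depend on $N$ or $h$. Convolution in $y$ alone is written $\star$.

Put

$$\hat g(y)=\frac1N\sum_iK_h(y-Y_i),\qquad \hat p(y,z)=\hat g\hat q=\frac1N\sum_iK_h(y-Y_i)L_h(z-Z_i).$$

Let $\bar g$ and $\bar p$ be their means, and define

$$\bar q=\bar p/\bar g,\qquad \rho=g/\bar g,\qquad \omega=\min(1,h/\bar g),\qquad T=(\hat g-\bar g)\hat q .$$

Where $\bar g=0$, set $\bar q=\rho=0$ and $\omega=1$. That set can be ignored: $g$ vanishes almost everywhere on it, and at each of its points $\hat g=\hat p=0$ almost surely.

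By definition $\bar g\hat q=\hat p-T$. Multiplying by $\rho$ gives the basic identity

$$g\hat q=\rho\bar p+(\hat p-\bar p)+R,\qquad R=(\rho-1)(\hat p-\bar p)-\rho T.\tag{4}$$

Averaging over an incomplete observation in (2) applies $K_h\star$ to (4), and

$$K_h\star\hat p\,(x)=\frac1N\sum_iL_h(x-X_i),\tag{5}$$

*whatever the pattern*. It remains to show that $R$ is negligible. The underlying reason is that $\hat g$ is an estimate in fewer than $k$ dimensions.

**Lemma 1.** *We have $K_h\star(1+\rho)\le C$ and, for each $\delta>0$,*

$$\int_{|y'-y|>\delta}K_h(y-y')\{1+\rho(y')\}\,dy'=o(h^2).$$

*Proof.* Choose $a>0$ with $K_1(a)>0$, and divide $\mathbb R^d$ into cubes with vertices $y+ahl$, $l\in\mathbb Z^d$. On any such cube $Q$ we have $\bar g\ge h^{-d}K_1(a)^d\int_Qg$, so that $\int_Q(1+\rho)\le Ch^d$. The cubes whose vertex nearest to $y$ is $y+ahl$ therefore contribute at most $CK(al)$ to the convolution.

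Unimodality and the finite second moment give $\sum_l(1+|l|^2)K(al)<\infty$, which proves the first claim. For small $h$, the second integral is at most

$$C(h/\delta)^2\sum_{|l|\ge\delta/(2ah)}|l|^2K(al)=o(h^2).\qquad\square$$

To obtain pointwise and integrated bounds together, write $\phi\prec\psi$, for non-negative functions $\phi(y,z)$ and $\psi(y)$, when

$$\sup_z\phi(y,z)\le C\psi(y)\quad\text{and}\quad\int\phi(y,z)\,dz\le C\psi(y)\bar g(y)\qquad\text{for all }y.$$

Since $f$ and the kernels are bounded,

$$\bar p\prec1,\qquad \lambda\operatorname{var}\hat p\le C\bar p,\qquad \hat q\le Ch^{-s},\qquad \bar q\le Ch^{-s}.\tag{6}$$

**Lemma 2.** *We have $\lambda\,\mathbb ET^2\prec\omega$ and $h^s\bar g\,\mathbb E\hat q^2\prec\omega$. The same holds with any bounded density in place of $L$.*

*Proof.* Fix $y$, and let $\kappa$ be the supremum of $K$ on $\mathbb R^d$. Then $V=Nh^d\hat g/\kappa$ is a sum of independent variables in $[0,1]$, with mean $\mu=\lambda\bar g/(\kappa h^s)$. Put $\eta=\min(1,1/\mu)$. From $s\ge1$, $\lambda\ge1$ and (6),

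$$\eta\le C\omega,\qquad h^s\bar q\le C\omega,\qquad \bar g\hat q\le C\mu/\lambda.\tag{7}$$

Let $A$ be the event $V\ge\mu/2$. Since $e^{-u}\le1-(1-e^{-1})u$ on $[0,1]$, we have Chernoff's bound

$$P(A^c)\le e^{\mu/2}\,\mathbb Ee^{-V}\le e^{-\mu/8}.\tag{8}$$

Define $\tau=1-\mu/V$ on $A$ and $\tau=0$ elsewhere. Then $T=\tau\hat p$ on $A$, and $|\tau|\le\min(1,2|V-\mu|/\mu)$. Fixing one or two observations moves the mean of $V$ by at most 2 and leaves its variance at most $\mu$. Hence, for all $i$ and $l$, equal or not,

$$\mathbb E(\tau^2\mid X_i,X_l)\le\min\{1,4(\mu+4)/\mu^2\}\le20\eta.\tag{9}$$

Now $\hat p^2$ is a sum of non-negative terms, each involving at most two observations. Applying (9) to each term, and then (6) and (7), gives

$$\lambda\,\mathbb E(T^2;A)\le20\lambda\eta(\bar p^2+\operatorname{var}\hat p)\le C\bar p\,(h^s\bar q+\eta)\prec\omega .$$

On $A^c$ we have $|T|\le\bar g\hat q$, so $\lambda T^2\le C\mu\bar g\hat q$. The last expression is at most $C\mu^2$, and its integral over $z$ is $C\mu\bar g$. As $(\mu+\mu^2)e^{-\mu/8}\le C\eta$, (8) gives $\lambda\mathbb E(T^2;A^c)\prec\omega$. This proves the first claim.

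It follows from $\bar g\hat q=\hat p-T$ that $\mathbb E(\bar g\hat q)^2\prec1$, and so $h^s\bar g\,\mathbb E\hat q^2\prec h/\bar g$. Also $h^s\bar g\,\mathbb E\hat q^2\le C\,\mathbb E(\bar g\hat q)\prec1$, by Cauchy–Schwarz and $\int\hat q\,dz=1$. Together these give the second claim. $\square$

The bias needs one further cancellation, which comes from the symmetry of $K$.

**Lemma 3.** *Under (S), $\mathbb ET=o(h^2)$ uniformly on any set where $g$ is bounded away from zero.*

*Proof.* Under (S), $\bar g\to g$ uniformly, so $1/\mu=O(h)$ on such a set. Fix $(y,z)$ and put

$$F(y')=\int L_h(z-z')f(y',z')\,dz'-c\,g(y'),$$

with $c$ chosen so that $F(y)=0$. Both $c$ and the second derivatives of $F$ are uniformly bounded.

The variable $(\hat g-\bar g)(\hat q-c)$ has the same mean as $T$. On $A^c$ it is $O(\mu)$, so by (8) that event contributes $O(\mu e^{-\mu/8})=O(h^3)$. On $A$ it equals $\tau(\hat p-c\hat g)$, and by exchangeability

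$$\mathbb E\{\tau(\hat p-c\hat g)\}=\mathbb E\big[\tau K_h(y-Y_1)\{L_h(z-Z_1)-c\}\big]=\int\psi(v)K(v)F(y-hv)\,dv,$$

where $\psi(v)=\mathbb E(\tau\mid Y_1=y-hv)$. This function depends on $v$ only through $K(v)$, so it is even, and it is $O(h^{1/2})$ by (9). The linear term of $F$ about $y$ therefore integrates to zero, leaving $O(h^{5/2})$. $\square$

## 4. ASYMPTOTIC THEORY

We now prove the Theorem. Pointwise statements are made under the hypotheses of (a). "Near $y$" means on a fixed closed ball about $y$ on which $g>0$; there $\rho\to1$ and $\omega\to0$ uniformly. Integrated statements use only the boundedness of $f$, except where (I) is invoked.

### 4.1. Reduction to an Ordinary Kernel Estimate

Put $\pi_j=n_j/n$. First condition on $\mathbf n$, with $\pi_0\ge\theta_0/2$. Section 3 applies for large $n$, and all bounds are uniform in such $\mathbf n$.

Given the complete observations, the terms of pattern $j$ in (2) are independent. Their total is $\pi_jK_h\star(g\hat q)+\zeta$, where $\mathbb E\zeta=0$ and

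$$\mathbb E\zeta^2\le n^{-1}K_h^2\star(g\,\mathbb E\hat q^2)\le C\lambda^{-1}K_h\star(\rho\,h^s\bar g\,\mathbb E\hat q^2).\tag{10}$$

Put $f_0=K_h*f$ and, for pattern $j$, $f_j=K_h\star(\rho\bar p)$. These are non-random densities, uniformly bounded by Lemma 1. By (4) and (5),

$$\hat f=M+S+\varepsilon,\qquad M=\sum_{j=0}^J\pi_jf_j,\qquad S=\frac1N\sum_{i=1}^N\{W_h(x-X_i)-W_h*f(x)\},\tag{11}$$

where $W=\pi_0K+(1-\pi_0)L$ and $\varepsilon$ is the sum over patterns of $\zeta+\pi_jK_h\star R$. We show that

$$nh^k\,\mathbb E\|\varepsilon\|^2\to0,\qquad nh^k\,\mathbb E\varepsilon(x)^2\to0,\qquad \mathbb E\varepsilon(x)=o(h^2).\tag{12}$$

Cauchy–Schwarz with weight $1+\rho$, together with Lemma 1, gives

$$(K_h\star R)^2\le C\,K_h\star\frac{R^2}{1+\rho}\le C\,K_h\star\{|\rho-1|(\hat p-\bar p)^2+\rho T^2\}.$$

Hence, by (6), (10) and Lemma 2,

$$\lambda\,\mathbb E\{\zeta^2+(K_h\star R)^2\}\le K_h\star\phi\qquad\text{for some }\phi\prec|\rho-1|+\rho\omega .$$

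At $x$ the right-hand side tends to zero, because $\phi\to0$ uniformly near $y$ and Lemma 1 disposes of the rest. Its integral is at most

$$C\int(|g-\bar g|+g\omega)\le C\int\{3|g-\bar g|+\min(g,h)\}.$$

This tends to zero, since $\bar g\to g$ in $L^1$ and $\min(g,h)\le g$. Finally $\mathbb E(K_h\star R)=-K_h\star(\rho\,\mathbb ET)$. Here $\mathbb ET$ is bounded by Lemma 2 and is $o(h^2)$ near $y$ by Lemma 3, so Lemma 1 completes (12).

When $\pi_0<\theta_0/2$, put $S=0$ and $\varepsilon=\hat f-M$. This event has probability at most $e^{-n\theta_0/8}$, as in (8). On it, $\varepsilon$ is a difference of two densities bounded by $Ch^{-k}\le Cn$. Its contribution to each expectation in (12) is thus $o(1/n)$, and $1/n=o(h^2)$. So (11) and (12) hold unconditionally.

### 4.2. Variance

For $\pi_0\ge\theta_0/2$,

$$nh^k\,\mathbb E(S^2\mid\mathbf n)=\frac1{\pi_0}\Big\{\int W(v)^2f(x-hv)\,dv-h^k(W_h*f)^2\Big\}.$$

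Since $\pi_0\to\theta_0$ in probability, bounded convergence gives $nh^k\mathbb ES(x)^2\to Gf(x)$ and $nh^k\mathbb E\|S\|^2\to G$.

As $\mathbb E(S\mid\mathbf n)=0$, the terms $M$ and $S$ are uncorrelated. The variance of $M$ is $O(1/n)$, both pointwise and after integration. With (12) and Cauchy–Schwarz, this proves the variance statements in (a) and (b). Writing $\bar f=\mathbb EM=\sum_{j=0}^J\theta_jf_j$, we also obtain

$$\mathbb E\hat f(x)=\bar f(x)+o(h^2),\qquad \mathbb E\|\hat f-f\|^2=\Big(\frac G{nh^k}+\|\bar f-f\|^2\Big)\{1+o(1)\}.\tag{13}$$

### 4.3. Bias

Only the non-random function $\bar f$ remains. For each pattern,

$$f_j=L_h*f+K_h\star\{(g-\bar g)\bar q\}.\tag{14}$$

The last term has $L^1$ norm at most $\int|g-\bar g|$. Thus $\bar f\to f$ in $L^1$, and by boundedness in $L^2$. This completes (b).

For $u=f$ or $g$, under (S), Taylor's formula gives

$$\frac{K_h*u-u}{h^2}=\int\!\!\int_0^1(1-t)K(v)\,v^{\mathrm T}\nabla^2u(\cdot-thv)\,v\,dt\,dv\;\to\;\tfrac12I_1\Delta u.\tag{15}$$

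The convergence is locally uniform. Under (I) it also holds in $L^2$, by Minkowski's inequality and continuity of translation. With $L$ in place of $K$ the limit is doubled.

Near $y$, therefore, $h^{-2}(g-\bar g)\bar q$ tends uniformly to the continuous function $-\frac12I_1\gamma$. Everywhere $|g-\bar g|\bar q=|\rho-1|\bar p\le C(1+\rho)$. Lemma 1 and (14) now give

$$h^{-2}(f_0-f)\to\tfrac12I_1\Delta f,\qquad h^{-2}(f_j-f)\to\tfrac12I_1(2\Delta f-\gamma_j)\tag{16}$$

at $x$. Weighting by the $\theta_j$ gives $h^{-2}(\bar f-f)\to\frac12H$, and (a) follows from (13).

For (c) it suffices to prove (16) in $L^2$. Each $\bar q(\cdot\mid y)$ is a mixture of translates of the densities $q(\cdot\mid y')$, so under (I) its $L^2$ norm is at most $C$. Hence

$$\|h^{-2}(g-\bar g)\bar q+\tfrac12I_1\gamma\|\le C\,\|h^{-2}(g-\bar g)+\tfrac12I_1\Delta g\|+\tfrac12I_1\|(\bar q-q)\Delta g\|.$$

The first term on the right tends to zero by (15). For almost every $y$ with $g(y)>0$, the densities $\bar q(\cdot\mid y)$ converge pointwise and boundedly to $q(\cdot\mid y)$. They converge in $L^1$ by Scheffé's theorem, and hence in $L^2$.

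On $\{g=0\}$ we have $\Delta g=0$ almost everywhere, by two applications of the fact that the gradient of a $C^1$ function vanishes almost everywhere on its zero set. The second term thus tends to zero by dominated convergence in $y$, with bound $C(\Delta g)^2$.

Since $K_h\star$ is a contraction on $L^2$ that tends strongly to the identity, (16) holds in $L^2$. With (13), this proves (c).

### 4.4. Simulated Values

Given the data, $\tilde f$ has mean $\hat f$. The bias is therefore unchanged, and the variance increases by $\mathbb E(\tilde f-\hat f)^2$. The event $\pi_0<\theta_0/2$ is negligible as before.

Let a dagger denote replacement of $L$ by the bounded density $K^2*K/I_2^s$ on $\mathbb R^s$. For a draw $Z'$ made at $y'$, the conditional variance of $K_h(z-Z')$ is $h^{-s}I_2^s\hat q^\dagger(z\mid y')-\hat q(z\mid y')^2$. Given $\mathbf n$, pattern $j$ thus contributes

$$\frac{\pi_jI_2^s}{rnh^k}\;h^dK_h^2\star(g\,\mathbb E\hat q^\dagger)-\frac{\pi_j}{rn}K_h^2\star(g\,\mathbb E\hat q^2)$$

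to the increase. The second term is bounded as in (10), so it is $o(n^{-1}h^{-k})$ both pointwise and after integration.

In the first term, $h^dK_h^2\star(g\,\mathbb E\hat q^\dagger)$ has integral exactly $I_2^d$. By Lemma 2,

$$g\,\mathbb E\hat q^\dagger=\rho(\bar p^\dagger-\mathbb ET^\dagger)=\rho\{\bar p^\dagger+O(\lambda^{-1/2})\}.$$

This is at most $C\rho$ and tends to $f$ uniformly near $y$. Since $h^dK_h^2\le\kappa K_h$, Lemma 1 shows that the convolution tends to $I_2^df(x)$.

Summing over patterns and averaging over $\mathbf n$ adds $r^{-1}(1-\theta_0)I_2^k$ to $G$. This proves (d). $\square$

## 5. BIVARIATE CASE

For $k=2$, the variance constant printed by Titterington and Mill is

$$G_{\mathrm{TM}}=\theta_0I_2^2+2(\theta_1+\theta_2)I_2I_4+\theta_0^{-1}\{(\theta_1^2+\theta_2^2)I_2I_3+2\theta_1\theta_2I_4^2\}.$$

For the Normal kernel, $I_4^2=\frac23I_2^2$ and $I_3^2=\frac12I_2^2$. Thus $I_3<I_4<I_2$, and comparison with (3) shows that $G_{\mathrm{TM}}>G$ whenever $\theta_0<1$.

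The printed constant can be rewritten as

$$G_{\mathrm{TM}}=\theta_0^{-1}\int\{\theta_0K_1(x_1)K_1(x_2)+\theta_1L_1(x_1)K_1(x_2)+\theta_2K_1(x_1)L_1(x_2)\}^2dx .$$

This is what Section 4.2 gives if $L_h$ in (1) is replaced by $K_h$, for the kernel in (5) then becomes $L(y)K(z)$. The replacement amounts to using the values $Z_i$ without first smoothing them. It also changes the bias, subtracting $I_1(\theta_1\partial^2f/\partial x_2^2+\theta_2\partial^2f/\partial x_1^2)$ from $H$. The printed bias and the printed variance therefore belong to two different estimates. The same explanation applies to their multivariate constant, in which $I_5=I_3$.

The correction affects their numerical example, which takes the Normal kernel, the standard bivariate Normal density and $\theta_1=\theta_2=\theta$. Here $H=(1+\theta)\Delta f$. Divide the minimized asymptotic MISE by that of the ordinary estimate from the complete observations alone. The $3/2$ power of this ratio is

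$$(1+\theta)\theta_0\tilde G/I_2^2=(1+\theta)\{1-\tfrac43\theta+\tfrac23\theta^2+2\theta(1-2\theta)/r\},\tag{17}$$

with $r=\infty$ for method (B).

TABLE 1

*Values of (17), with the 1983 values in parentheses*

| $r$ | $\theta=0.1$ | $\theta=0.2$ | $\theta=0.3$ | $\theta=0.4$ |
|---|---|---|---|---|
| 1 | 1.14 (1.20) | 1.20 (1.32) | 1.17 (1.35) | 1.03 (1.26) |
| 2 | 1.05 (1.11) | 1.06 (1.18) | 1.01 (1.19) | 0.91 (1.15) |
| 5 | 1.00 (1.06) | 0.97 (1.09) | 0.92 (1.10) | 0.85 (1.08) |
| 10 | 0.98 (1.04) | 0.94 (1.06) | 0.89 (1.07) | 0.83 (1.06) |
| $\infty$ | 0.96 (1.02) | 0.91 (1.03) | 0.86 (1.04) | 0.80 (1.04) |

The earlier values all exceed one. For $r=\infty$, however, (17) equals $1-\frac13\theta-\frac23\theta^2(1-\theta)$, which is below one for $0<\theta<\frac12$. In this example method (B) does improve on discarding the incomplete observations.

Finally, the restriction on conditional densities in (I) cannot simply be omitted. Let $\varphi$ be a smooth density supported in $[-\frac12,\frac12]$, with $\varphi(0)>0$. Suppose that only $z$ can be missing, and take

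$$f(y,z)\propto\sum_{m\ge1}m^{-6}\big[\varphi\{m^3(y-m)\}\varphi(z)+m^2\varphi(y-m)\varphi(m^2z)\big].$$

Condition (S) holds. The second derivatives of $f$ and $g$ are square-integrable, since the $m$th term contributes $O(m^{-2})$ to their squared norms. On the interval $|y-m|\le\frac12m^{-3}$, however, $\int q(z\mid y)^2dz$ is at least a constant multiple of $m^2$ for large $m$, while the integral of $(g'')^2$ over that interval is of exact order $m^{-3}$. Hence $\|\gamma\|^2$ diverges with $\sum m^{-1}$, and $\|H\|=\infty$. Some condition beyond smoothness and square-integrability is thus implicit in the original formula for the MISE.

## REFERENCES

Aerts, M., Claeskens, G., Hens, N. and Molenberghs, G. (2002) Local multiple imputation. *Biometrika*, **89**, 375–388.

Baraket, S., Daayeb, H., Khardani, S., Lyu, G. and Ouimet, F. (2026) Dirichlet kernel density estimation on the simplex with missing data. arXiv:2603.07447.

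Chen, Y.-C. and Sadinle, M. (2019) Nonparametric pattern-mixture models for inference with missing data. arXiv:1904.11085.

Cheng, P. E. and Chu, C. K. (1996) Kernel estimation of distribution functions and quantiles with missing data. *Statist. Sinica*, **6**, 63–78.

Chu, C. K. and Cheng, P. E. (1995) Nonparametric regression estimation with missing data. *J. Statist. Plann. Inference*, **48**, 85–99.

Collomb, G. (1977) Quelques propriétés de la méthode du noyau pour l'estimation non paramétrique de la régression en un point fixé. *C. R. Acad. Sci. Paris*, **285**, 289–292.

Devroye, L. P. and Wagner, T. J. (1980) Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Ann. Statist.*, **8**, 231–239.

Doukhan, P. and Lang, G. (2009) Evaluation for moments of a ratio with application to regression estimation. *Bernoulli*, **15**, 1259–1286.

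Epanechnikov, V. (1969) Nonparametric estimation of a multidimensional probability density. *Theory Probab. Appl.*, **14**, 153–158.

Hall, P. and Neumeyer, N. (2006) Estimating a bivariate density when there are extra data on one or both components. *Biometrika*, **93**, 439–450.

Nielsen, S. F. (2023) Estimating the density in a subgroup with imputed subgroup indicators. *Research in Statistics*, **1**, doi:10.1080/27684520.2023.2279720.

Rosenblatt, M. (1969) Conditional probability density and regression estimators. In *Multivariate Analysis II* (P. R. Krishnaiah, ed.), pp. 25–31. New York: Academic Press.

Spiegelman, C. and Sacks, J. (1980) Consistent window estimation in nonparametric regression. *Ann. Statist.*, **8**, 240–246.

Titterington, D. M. and Mill, G. M. (1983) Kernel-based density estimates from incomplete data. *J. R. Statist. Soc.* B, **45**, 258–266.

Titterington, D. M. and Sedransk, J. (1989) Imputation of missing values using density estimation. *Statist. Probab. Lett.*, **8**, 411–418.
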